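\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Ub}{\overline{U}}

\title{A short proof of the convoluted Rademacher bounds\\ for cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convoluted Rademacher bound of Xu, Hong and Fisher controls the average test error of $K$-fold cross-validation by the average training error, a Rademacher complexity and a deviation term. We prove it by counting. The theorem uses the same model in every round, so both averages equal the empirical risk on the whole sample. The bound therefore holds with probability one, for i.i.d.\ and $\beta$-mixing data alike, even with its last two terms deleted. For i.i.d.\ data we also give a short proof of the stronger statement at which the original argument aims, where each round has its own data-dependent model. This proof recovers or improves the original constants, and it gives a further bound, with an optimal constant, that does not involve the correlation between rounds. The i.i.d.\ one-round bound follows from a single convexity inequality.
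\end{abstract}

\section{Introduction}

A fitted model tends to look better on its training data than on new data, and cross-validation \citep{stone74} is the usual way to measure the difference. The rounds of $K$-fold cross-validation share observations, so their errors are dependent. \citet{xu2017}, henceforth XHF, study this problem through a notion of stability. Their main theorem, the \emph{convoluted Rademacher bound}, compares the test and training errors averaged over the $K$ rounds. Our aim is to prove it as simply as possible.

Write $\R_s^q(b)$ and $\R_t^q(b)$ for the test and training errors of a model $b$ in round $q$. The first two notions below are those of XHF. The third allows the model to change from round to round.

\begin{definition}[One-round, average and round-wise stability]
Given a model class $\Lambda$, let
\[
U_q=\sup_{b\in\Lambda}\bigl|\R_s^q(b)-\R_t^q(b)\bigr|,\qquad
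A=\sup_{b\in\Lambda}\Bigl|\frac1K\sum_{q=1}^K\bigl(\R_s^q(b)-\R_t^q(b)\bigr)\Bigr|,\qquad
\Ub=\frac1K\sum_{q=1}^K U_q .
\]
The class is \emph{one-round}, \emph{average} or \emph{round-wise $(\beta,\varpi)$-stable} if $U_q$, $A$ or $\Ub$, respectively, is at least $\beta$ with probability at most $\varpi$.
\end{definition}

\noindent
The statement of the main theorem of XHF concerns $A$, whereas their proof works with the larger quantity $\Ub$. We treat both.

\subsection{Classical bounds and earlier work}

Let $Q(b,z)$ be the loss of the model $b$ at the point $z$. We measure complexity as \citet{bartlett2002} do, applied to the class of losses.

\begin{definition}[Rademacher complexity]
For i.i.d.\ points $z_1,\dots,z_l$ and independent uniform signs $\epsilon_1,\dots,\epsilon_l$,
\[
\RC_l(\Lambda)=\E\sup_{b\in\Lambda}\Bigl|\frac2l\sum_{i=1}^l\epsilon_iQ(b,z_i)\Bigr| .
\]
\end{definition}

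\noindent
We quote two textbook facts, both of which XHF also use. The first is symmetrization \citep[Lemma~2.3.1]{vdvw1996}:
\begin{equation}\label{eq:sym}
\E\sup_{b\in\Lambda}\Bigl|\frac1l\sum_{i=1}^lQ(b,z_i)-\E Q(b,z_1)\Bigr|\leqslant\RC_l(\Lambda).
\end{equation}
For the second, call $X$ subgaussian with \emph{variance proxy} $s^2$ if $\E e^{\lambda(X-\E X)}\leqslant e^{\lambda^2s^2/2}$ for all real $\lambda$. If a function of $l$ independent variables changes by at most $d$ whenever one variable is changed, then it has variance proxy $ld^2/4$ \citep{mcdiarmid1989}. The proof of the main theorem as XHF state it needs neither fact.

XHF derive their theorem from a Chebyshev inequality for stationary sequences, a variance calculation that exchanges suprema with expectations, and a lemma comparing variances with Orlicz norms. For mixing data they add the independent blocks of \citet{yu1994}. The only later treatment we know, \citet{xu2020}, weakens the exchange assumption and rests on the same Chebyshev lemma.

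Our tools are all known. That the training sets average to the full sample is a standard fact of resampling; see \citet[Section~3.1]{arlot2008}. We have not seen its consequence for the convoluted bounds pointed out. Convexity over folds is used by \citet{blum1999} and \citet{cornec2010}, and the latter also gains independence by taking a supremum on each fold. Our variance bound is that of \citet{efron1981}, applied by deleting one summand inside a norm. This device is due to \citet{yurinskii1974}; see also \citet{deacosta1981} and \citet{pinelis1986}. Inequalities of Efron--Stein type have been applied to the cross-validation of stable algorithms by \citet{abou2017} and \citet{bayle2020}.

\subsection{Summary of the ideas}

Each observation is tested once and trained on $K-1$ times, and a training set is $K-1$ times as large as a test set. Hence $A=0$. This is the whole proof of the main theorem (Theorem~\ref{thm:main}).

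For $U_q$ and $\Ub$ we keep two ideas of XHF: we work with the uniform deviation on each fold, and we finish the bound for $\Ub$ with Chebyshev's inequality. What shortens the argument is that $U_q$ is the norm of a weighted sum of $K$ independent terms. Deleting one term changes the norm by at most the norm of that term, and this bounds the variances of $U_q$ and $\Ub$ for every type of tail at once.

Section~\ref{sec:iid} treats i.i.d.\ data and Section~\ref{sec:mix} dependent data. The appendix translates our moment parameter into that of XHF and examines the constants.

\section{Convoluted Rademacher bounds for i.i.d.\ data}\label{sec:iid}

\subsection{Notation and assumptions}

\begin{definition}[Folds, errors and deviations]\leavevmode
\begin{enumerate}
\item The points $z_1,\dots,z_n$ are split into $K\geqslant2$ folds of size $n_s=n/K$. In round $q$ the test set is fold $q$, and the training set consists of the other $n_t=(K-1)n_s$ points. The averages of $Q(b,\cdot)$ over the test set, the training set and the whole sample are $\R_s^q(b)$, $\R_t^q(b)$ and $\R_n(b)$.

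\item Let $Z_j(b)=\R_s^j(b)-\E Q(b,z_1)$ and $\rho_j=\|Z_j\|$, where $\|f\|=\sup_b|f(b)|$. We write $\rho=\rho_1$ and
\[
v=\E\rho^2,\qquad
\tilde\sigma^2=\sup_{b\in\Lambda}\var Q(b,z_1),\qquad
\psi=\|\rho\|_{\Psi_1}=\inf\{u>0:\E e^{\rho/u}<2\}.
\]
If $\rho$ has variance proxy $\sigma^2$, we put $\xi^2=\sigma^2/\var\rho$.

\item Let $\gamma_l=\cov(U_1,U_{1+l})$ and $V=\sum_{l=1}^{K-1}|\gamma_l|/\gamma_0$, with $V=0$ if $\gamma_0=0$.
\end{enumerate}
\end{definition}

\noindent
We leave aside the trivial case $\rho=0$, and any use of $\xi$ presupposes $\var\rho>0$. The number $V$ is the $V_K[T_q]$ of XHF.\footnote{XHF divide by $\gamma_0$ in the proof of their Chebyshev lemma but not in its statement. Theorem~\ref{thm:main} holds under either convention. Theorem~\ref{thm:round} needs the division, as Lemma~\ref{lem:sharp} shows.} We use three of their assumptions and keep their labels.

\begin{enumerate}
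\item[\textbf{A1.}] The losses are measurable and integrable, and the random suprema may be computed over a countable subclass of $\Lambda$.
\item[\textbf{A2.}] The points are i.i.d., and the partition into folds is independent of them.
\item[\textbf{A5.}] Put $W(b)=Z_1(b)^2$. For all $b,b'\in\Lambda$ and $\epsilon>0$, some $u\in\Lambda$ satisfies $\E\bigl(W(b)\vee W(b')-W(u)\bigr)^+\leqslant\epsilon$.
\end{enumerate}

The countability clause in A1 spells out the identification of suprema with essential suprema made by XHF. Their assumptions A3 (an admissible structure) and A4 (sublinear entropy) are not needed. We use A5 only through its consequence
\begin{equation}\label{eq:A5}
v\leqslant\tilde\sigma^2/n_s,
\end{equation}
which is proved in Lemma~\ref{lem:A5}.

\subsection{Bounds for the test errors}

Fix $\varpi\in(0,1)$ and a constant $c>0$, and put $\ell=c^{-1}\log(2/\varpi)$. The deviation term of XHF is
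\begin{equation}\label{eq:varsigma}
\varsigma=
\begin{cases}
2M\sqrt{\log(1/\varpi)/n_s}, & \text{(a) if } |Q|\leqslant M,\\[2pt]
2\xi\tilde\sigma\sqrt{\log(1/\varpi)/n_s}, & \text{(b) if $\rho$ is subgaussian and A5 holds},\\[2pt]
\psi\max\{\ell,\sqrt{2\ell}\}, & \text{(c) if }\psi<\infty .
\end{cases}
\end{equation}
They take $c$ to be the unspecified absolute constant in Bernstein's inequality. Every such constant is less than $1/2$ (Lemma~\ref{lem:c}), so the next theorem contains their one-round bound. The later proofs do not depend on it, but they share with it the formula
\begin{equation}\label{eq:U}
U_q=\Bigl\|Z_q-\frac1{K-1}\sum_{j\ne q}Z_j\Bigr\| ,
\end{equation}
which holds because the training error is the mean of the errors on the other folds.

\begin{theorem}[One-round bound]\label{thm:one}
Assume A1 and A2, and let $c\leqslant1/2$. In each of the cases (a), (b) and (c),
\[
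\Pr\{U_q>2\RC_{n_s}(\Lambda)+\varsigma\}\leqslant\varpi .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:U}, $U_q\leqslant\frac1{K-1}\sum_{j\neq q}(\rho_q+\rho_j)$. Convexity and independence give
\begin{equation}\label{eq:mgf}
\E e^{\lambda U_q}\leqslant\bigl(\E e^{\lambda\rho}\bigr)^2,\qquad\lambda\geqslant0 .
\end{equation}
If $\rho$ has variance proxy $s^2$, Markov's inequality with $\lambda=\varsigma/(2s^2)$ yields
\[
\Pr\{U_q>2\E\rho+\varsigma\}\leqslant e^{-\varsigma^2/(4s^2)},
\]
and $\E\rho\leqslant\RC_{n_s}(\Lambda)$ by \eqref{eq:sym}. In case (a) we may take $s^2=M^2/n_s$, by McDiarmid's inequality. In case (b) we may take $s^2=\xi^2\tilde\sigma^2/n_s$, by $\sigma^2\leqslant\xi^2v$ and \eqref{eq:A5}. Either choice makes the right-hand side $\varpi$.

In case (c) take $\lambda=1/(2\psi)$. The right-hand side of \eqref{eq:mgf} is then at most $\E e^{\rho/\psi}\leqslant2$. Since $\varsigma\geqslant2\psi\log(2/\varpi)$, we get $\Pr\{U_q>\varsigma\}\leqslant2e^{-\varsigma/(2\psi)}\leqslant\varpi$.
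\end{proof}

We turn to the average over the rounds, for which XHF use a complexity term that involves both sample sizes.

\begin{definition}[One-round Rademacher complexity]
$\RC(\Lambda,n,K)=\frac12\RC_{n_s}(\Lambda)+\frac12\RC_{n_t}(\Lambda)$.
\end{definition}

\noindent
Their failure probability is
\begin{equation}\label{eq:kappa}
\kappa=\frac{1+2V}{2\xi^2K\log(1/\varpi)}\quad\text{in case (b)},\qquad
\kappa=\frac{12(1+2V)}{K\max\{\ell^2,2\ell\}}\quad\text{in case (c)},
\end{equation}
bounded losses being treated as subgaussian. Their main theorem asserts that, under A1--A5, inequality \eqref{eq:main} below holds with probability at least $(1-\kappa)^+$.

\begin{theorem}[Convoluted Rademacher bound]\label{thm:main}
For every sample, every $b\in\Lambda$ and every $\varsigma\geqslant0$,
\begin{equation}\label{eq:main}
\frac1K\sum_{q=1}^K\R_s^q(b)\leqslant\frac1K\sum_{q=1}^K\R_t^q(b)+2\RC(\Lambda,n,K)+\varsigma .
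\end{equation}
\end{theorem}

\begin{proof}
Each point lies in one test set and in $K-1$ training sets. Its loss therefore has weight $1/(Kn_s)=1/n$ in the first average and weight $(K-1)/(Kn_t)=1/n$ in the second. Thus
\begin{equation}\label{eq:identity}
\frac1K\sum_{q=1}^K\R_s^q(b)=\R_n(b)=\frac1K\sum_{q=1}^K\R_t^q(b),
\end{equation}
and the other two terms in \eqref{eq:main} are nonnegative.
\end{proof}

By \eqref{eq:identity}, every class is average $(\beta,\varpi)$-stable for all $\beta,\varpi>0$ and all $K$. Average stability therefore cannot distinguish between numbers of folds. In practice the model is refitted in each round, the cancellation no longer occurs, and one needs a bound on $\Ub$. For this we use the Efron--Stein inequality, whose standard proof we include.

\begin{lemma}[Efron--Stein]\label{lem:ES}
Let $F,F_1,\dots,F_K$ be square-integrable functions of independent random elements $Z_1,\dots,Z_K$, where $F_j$ does not depend on $Z_j$. Then $\var F\leqslant\sum_j\E(F-F_j)^2$.
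\end{lemma}

\begin{proof}
The maps $\Pi_j=\E[\,\cdot\mid Z_1,\dots,Z_j]-\E[\,\cdot\mid Z_1,\dots,Z_{j-1}]$ are orthogonal projections of $L^2$ onto mutually orthogonal subspaces, and $\sum_j\Pi_jF=F-\E F$. Independence gives $\Pi_jF_j=0$. Hence $\var F=\sum_j\E\bigl(\Pi_j(F-F_j)\bigr)^2\leqslant\sum_j\E(F-F_j)^2$.
\end{proof}

\begin{theorem}[Convoluted bound with a separate model in each round]\label{thm:round}
Assume A1, A2 and $v<\infty$. For every $t>0$,
\begin{equation}\label{eq:round}
\Pr\bigl\{\Ub>2\RC(\Lambda,n,K)+t\bigr\}\leqslant\frac{v}{Kt^2}\,\min\{2(1+V),\,4\}.
\end{equation}
In cases (b) and (c) the right-hand side is at most $\kappa$ when $t=\varsigma$. So, with probability at least $(1-\kappa)^+$, simultaneously for all $b_1,\dots,b_K\in\Lambda$,
\[
\frac1K\sum_{q=1}^K\R_s^q(b_q)\leqslant\frac1K\sum_{q=1}^K\R_t^q(b_q)+2\RC(\Lambda,n,K)+\varsigma .
\]
\end{theorem}

\begin{proof}
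Replace $Z_j$ by $0$ in \eqref{eq:U}. This changes $U_j$ by at most $\rho_j$ and every other $U_q$ by at most $\rho_j/(K-1)$, so it changes $\Ub$ by at most $2\rho_j/K$. Lemma~\ref{lem:ES} gives
\[
\gamma_0=\var U_1\leqslant v+\frac{v}{K-1}\leqslant2v,\qquad \var\Ub\leqslant\frac{4v}{K}.
\]
The $U_q$ are exchangeable, so we also have
\[
\var\Ub=\cov(U_1,\Ub)=\frac1K\sum_{l=0}^{K-1}\gamma_l\leqslant\frac{2v(1+V)}{K}.
\]
By the triangle inequality and \eqref{eq:sym}, $\E\Ub\leqslant\RC_{n_s}(\Lambda)+\RC_{n_t}(\Lambda)$. Chebyshev's inequality now proves \eqref{eq:round}.

It remains to put $t=\varsigma$. In case (b), \eqref{eq:A5} gives $v/\varsigma^2\leqslant1/(4\xi^2\log(1/\varpi))$. In case (c), the inequality $x^2/2\leqslant e^x-1$ for $x\geqslant0$ gives $v\leqslant2\psi^2$, so $v/\varsigma^2\leqslant2/\max\{\ell^2,2\ell\}$. In both cases $2v(1+V)/(K\varsigma^2)\leqslant\kappa$ by \eqref{eq:kappa}.
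\end{proof}

The proof replaces $1+2V$ by $\min\{1+V,2\}$ in \eqref{eq:kappa}, and $12$ by $4$. However strongly the rounds are correlated, they cost at most a factor of two in this bound. Inequality \eqref{eq:round} itself uses neither A5 nor an Orlicz norm, so it also applies under the weaker assumption of \citet{xu2020}, which at the fold size reads $v=\theta\tilde\sigma^2/n_s$ for a constant $\theta$.

\section{Convoluted Rademacher bounds for non-i.i.d.\ data}\label{sec:mix}

For a stationary $\beta$-mixing sample and a loss bounded by $M$, XHF cut the training and test sets into $2\mu$ blocks each, of lengths $a_t$ and $a_s$. With $\beta_a$ denoting the mixing coefficients, they put $\varpi'=\varpi-(\mu-1)(\beta_{a_t}+\beta_{a_s})$ and require $\varpi'>0$. They write $\RC_{\widetilde S_0^S}(\Lambda)$ for the Rademacher complexity on independent copies of every second test block. Their convoluted bound asserts the following inequality with probability at least $1-2\mu(1+2V)/(K\log(4/\varpi'))$.

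\begin{theorem}[Convoluted bound for dependent data]
For every sample and every $b\in\Lambda$,
\[
\frac1K\sum_{q=1}^K\R_s^q(b)\leqslant\frac1K\sum_{q=1}^K\R_t^q(b)
+2\RC_{\widetilde S_0^S}(\Lambda)+M\sqrt{\frac{\log(4/\varpi')}{2\mu}} .
\]
\end{theorem}

\begin{proof}
Identity \eqref{eq:identity} does not involve the law of the sample, and the last two terms are nonnegative.
\end{proof}

Neither blocking nor mixing plays any part. In particular, the proof does not need the one-round bound of XHF for mixing data, and we do not reprove that bound. We claim the round-wise extension, Theorem~\ref{thm:round}, only for i.i.d.\ data.

\section{Conclusion}

As stated, the convoluted Rademacher bounds follow from an identity: for a single model, the average test and training errors coincide. Probability is needed only when the model varies with the round. For i.i.d.\ data that case follows by deleting one fold at a time, which gives the constants of XHF and shows that the autocovariances need not be known. A rule for choosing $K$ from such bounds should be based on the round-wise version, since the averages in \eqref{eq:identity} do not depend on $K$.

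\appendix
\section{Supplementary proofs}

The first lemma is the exchange of supremum and expectation that XHF quote from \citet{yan1985}. The other two only compare constants, and no proof above uses them.

\begin{lemma}\label{lem:A5}
Under A1, A2 and A5, $v\leqslant\tilde\sigma^2/n_s$.
\end{lemma}

\begin{proof}
Enumerate the countable subclass as $b_1,b_2,\dots$. By A5 and induction on $k$, for each $\epsilon>0$ there is $u\in\Lambda$ with $\E(\max_{i\leqslant k}W(b_i)-W(u))^+\leqslant\epsilon$. Hence
\[
\E\max_{i\leqslant k}W(b_i)\leqslant\E W(u)+\epsilon=\frac{\var Q(u,z_1)}{n_s}+\epsilon\leqslant\frac{\tilde\sigma^2}{n_s}+\epsilon .
\]
Let $\epsilon\to0$ and then $k\to\infty$, using monotone convergence.
\end{proof}

\begin{lemma}\label{lem:c}
Suppose that Bernstein's inequality
\[
\Pr\Bigl\{\sum_{i=1}^Nw_i(X_i-\E X_i)>t\Bigr\}\leqslant
2\exp\Bigl\{-c\min\Bigl(\frac{t^2}{L^2\|w\|_2^2},\frac{t}{L\|w\|_\infty}\Bigr)\Bigr\}
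\]
holds for all $N$, all weights $w$, all $t>0$ and all i.i.d.\ subexponential $X_i$, either with $L=\|X_1\|_{\Psi_1}$ or with $L=\|X_1-\E X_1\|_{\Psi_1}$. Then $c<1/2$.
\end{lemma}

\begin{proof}
Let $X_i$ equal $3.6$ with probability $1/36$ and $0$ otherwise. Since $35+e^{3.6}<72$ and $35e^{0.1}+e^{3.5}<72$, we have $L\leqslant1$ under either convention. Taking $w_i=1$ and $t=N$ gives
\[
\Pr\{\mathrm{Bin}(N,1/36)>11N/36\}\leqslant2e^{-cN}.
\]
By Stirling's formula the left-hand side is $e^{-(I+o(1))N}$, where
\[
I=\tfrac{11}{36}\log11+\tfrac{25}{36}\log\tfrac57=0.4990\ldots .
\]
Hence $c\leqslant I<1/2$.
\end{proof}

\begin{lemma}\label{lem:sharp}
For every $K\geqslant2$, the constant $4$ in \eqref{eq:round} cannot be lowered. If $V$ were defined without the division by $\gamma_0$, the bound $\Pr\{\Ub>2\RC(\Lambda,n,K)+\varsigma\}\leqslant\kappa$ would be false in case (b).
\end{lemma}

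\begin{proof}
Let $n=K$, and let $\Lambda$ consist of one model whose loss is $M$ with probability $p$ and $0$ otherwise. Then A5 holds, $v=\tilde\sigma^2=M^2p(1-p)$ and $2\RC(\Lambda,n,K)\leqslant4Mp$. With probability $Kp(1-p)^{K-1}$ exactly one loss is nonzero, and then $\Ub=2M/K$. Take $t=aM/K$ with $0<a<2$. For $p<(2-a)/(4K)$,
\[
\Pr\bigl\{\Ub>2\RC(\Lambda,n,K)+t\bigr\}\geqslant a^2(1-p)^{K-2}\,\frac{v}{Kt^2}.
\]
The factor $a^2(1-p)^{K-2}$ can be made arbitrarily close to $4$, which proves the first claim.

For the second, fix $a$ and $p$ so that this factor exceeds $3$, and choose $\varpi$ so that $\varsigma=t$. Then $\kappa=2(1+2V)v/(Kt^2)$. Without the division we would have $V\leqslant KM^2$, and so $\kappa<3v/(Kt^2)$ for small $M$.
\end{proof}

\end{document}
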